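# On the Computational Benefits of Planning Ahead: Vertex Cover with Rare Independent Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vertex cover with preplanning, each edge of a graph becomes active independently, and a vertex costs 1 before the active edges are known and $\lambda$ afterwards. The second stage is itself a vertex cover problem. We ask whether it is still hard once the first stage has been done well. We study arbitrary graphs whose edge probabilities are below a small constant depending on $\lambda$ and on the desired accuracy.

If $\lambda>2$, every plan that no single extra purchase improves leaves a second stage that can be solved exactly in polynomial time, with high probability. Moreover, any plan can be efficiently extended to one with an exactly solvable second stage, at no expected cost. For every $1<\lambda<2$, a plan that no single purchase improves can leave an APX-hard second stage, under randomized reductions. Optimal plans do better: for every $\lambda>e/(e-1)$, their second stage can be solved to any fixed accuracy. Below $e/(e-1)$, an optimal plan can leave a random graph beyond the Karp–Sipser threshold.

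## 1 Introduction

The usual reason to buy resources early is that they are cheaper. There may be a second reason. A planner often has months to compute, while a last-minute decision must be made at once. It would therefore be useful if early purchases also removed the part of the problem that is computationally difficult.

Immorlica, Karger, Minkoff and Mirrokni [10] introduced a preplanning framework in which elements are bought either now or, at $\lambda$ times the price, after a random instance is revealed. Their objective assumes that the revealed instance is completed optimally. For an $\mathcal{NP}$-hard problem they substitute an approximation algorithm and lose its ratio [10, Theorem 2.2]. In their vertex cover problem with independent edges, this loss is a factor of 2.

But the second-stage instance is not arbitrary. It is what remains after a planner has bought everything worth buying. In this paper we ask whether that remainder can be hard. The planner minimizes money and pays no attention to running time. We show that once $\lambda$ passes an explicit threshold, the planner leaves an easy instance anyway.

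**1.1 Our Results.** We consider unweighted vertex cover on an arbitrary graph whose edges are active independently, each with probability at most $p$. Unless stated otherwise, $p$ is below a constant that depends on $\lambda$ and on the accuracy $\epsilon$, but not on the graph. The expected degrees of the input are unrestricted. Call a plan *stable* if buying one more vertex does not lower its cost.

**Stable plans, $\lambda>2$.** Every stable plan leaves a second stage that can be solved exactly in polynomial time, with high probability. A simple randomized procedure extends any plan to one with an exactly solvable second stage, without increasing its expected cost. The factor 2 in [10, Theorem 2.2] thus becomes 1. For $\lambda>2e/(e-1)\approx3.16$ these results need no restriction on $p$ (Theorem 3.1).

**Stable plans, $\lambda<2$.** The threshold 2 is sharp. For every $1<\lambda<2$, the second stage of a stable plan cannot be approximated arbitrarily well unless $\mathcal{NP}\subseteq\mathcal{BPP}$. The gap does not shrink with $p$ (Theorem 4.1).

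**Optimal plans.** For every $\lambda>1$, an optimal plan leaves expected degrees at most $d^*+\epsilon$, after deleting a number of vertices at most $\epsilon$ times the expected size of the second-stage cover. Here
$$d^*=\frac{\lambda}{\lambda-1}\ln\frac{\lambda}{\lambda-1}.$$
Consequently, for $\lambda>e/(e-1)\approx1.58$, its second stage can be solved with relative error $\epsilon$ (Theorem 5.1 and Corollary 5.1). Between $e/(e-1)$ and 2, then, optimal planning removes a hardness that stable planning does not.

**Limits.** The bound $d^*$ is best possible for $\lambda\ge e/(e-1)$. For smaller $\lambda$, an optimal plan can leave $G(n,c/n)$ with $c>e$. For $\lambda$ sufficiently close to 1, it can leave an APX-hard instance (Theorem 5.2). We do not prove hardness for optimal plans throughout $\lambda<e/(e-1)$.

**1.2 Related work.** The 6.3-approximation of [10] was followed by better ratios, for independent edges by Gupta, Pál, Ravi and Sinha [9], and for general distributions by Shmoys and Swamy [18] and Srinivasan [21]. The last of these achieves $2+\epsilon$. Ravi and Sinha [16] achieve 2 for explicitly listed scenarios.

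Deterministic vertex cover has no $(2-\epsilon)$-approximation under the Unique Games Conjecture [12], and a recent preprint proves $\mathcal{NP}$-hardness [14]. Reichman and Shinkar [17] show that such hardness survives random sampling of the edges, even for polynomially small $p$. Rare edges alone therefore do not make the problem easy. We do not improve the ratio 2 for the whole problem. We show that for $\lambda>2$ and small $p$, all of the loss belongs to the first stage. We know of no earlier study of the complexity of the instance left by a good plan.

Karp and Sipser [11] showed that repeated leaf removal consumes almost all of $G(n,c/n)$ when $c\le e$, and leaves a core of linear size when $c>e$. Brandenberger, Chin, Sheffield and Shyamal [6] extended the subcritical analysis to block models with expected degrees below $e$. Gamarnik, Goldberg and Weber [7] obtained related algorithms from random vertex weights. These works assume small degrees, whereas our task is to derive them from the planner's incentives. We use leaf removal only as a subroutine, and prove the version we need in Section 6.

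Several of our techniques have precedents. The random purchase in Section 3 resembles Pitt's algorithm [15], and the reduction in Section 4 follows the pattern of Sly's two-phase gadgets [20]. Section 5 uses a small random perturbation to force self-averaging, an idea from disordered systems [1, 8], and argues at a maximizer of the perturbed objective, as Mourrat [13] does. It also uses exhaustive sampling [3]. Van den Brand et al. [5] similarly combine concentration with a union bound over a small amount of adaptivity, for a query version of stochastic vertex cover.

## 2 Preliminaries

In this section we define the problem, restate the Threshold Property, and describe our subroutine.

**2.1 Formal Problem Statement.** Let $G=(V,E)$ have $n$ vertices. Edge $uv$ is active with probability $p_{uv}\le p$, independently of the others, and $H$ is the graph of active edges. We set $p_{uv}=0$ for non-edges. The *expected degree* of $v$ is $d_v=\sum_u p_{uv}$. Write $\tau$ for the vertex cover number and $\alpha$ for the independence number. A *plan* is a set $A\subseteq V$, and for a fixed $\lambda>1$,
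$$\mathrm{cost}(A)=|A|+\lambda\,\mathrm E\,\tau(H-A).$$

DEFINITION 2.1. *The second stage can be* solved with error $\epsilon$, *on a class of instances and plans, if there is an algorithm with the following guarantee. Given $G$, $A$, $H$ and $\zeta>0$, it runs in time polynomial in the input size and $1/\zeta$. With probability at least $1-\zeta$ over $H$ and its own coins, it returns a cover of $H-A$ of size at most $\tau(H-A)+\epsilon\,\mathrm E\,\tau(H-A)$. When $\epsilon=0$ we say* solved exactly.

**2.2 The Threshold Property.** Throughout, let $\theta=1-1/\lambda$, so that $d^*=\ln(1/\theta)/\theta$. For $B$ disjoint from $A$,
$$\mathrm{cost}(A\cup B)-\mathrm{cost}(A)=\lambda\Big(\mathrm E\big[\alpha(H-A)-\alpha(H-A-B)\big]-\theta|B|\Big).\tag{2.1}$$
We call $A$ *stable* if this is nonnegative whenever $|B|=1$, and *closed* if it is nonnegative for every $B$. Optimal plans are closed, and closed plans are stable.

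When analyzing a plan we delete it, and write $G$ and $H$ for what remains. A vertex is *idle* if it lies in no minimum cover, that is, in every maximum independent set. Equivalently, $v$ is idle if some maximum independent set of $H-v$ contains no $H$-neighbor of $v$. Let
$$x_v=\Pr[v\text{ is idle}]=\mathrm E[\alpha(H)-\alpha(H-v)].$$
A plan is stable exactly when $x_v\ge\theta$ for all remaining $v$. This is the Threshold Property of [10] for unbought vertices: each is used with probability at most $1/\lambda$, however ties among minimum covers are broken.

Let $\iota_u$ indicate that $u$ is isolated in $H$. Distinct vertices satisfy $\mathrm{Cov}(\iota_u,\iota_{u'})=p_{uu'}\mathrm E[\iota_u\iota_{u'}]\le p$. Hence, for coefficients $0\le c_u\le p$ with sum $s$,
$$\mathrm{Var}\Big(\sum_u c_u\iota_u\Big)\le p(s+s^2).\tag{2.2}$$

**2.3 Leaf Removal as a Subroutine.** If a vertex has degree one, some minimum cover contains its neighbor. *Leaf removal* selects that neighbor, deletes both vertices, and repeats. We call what remains the *core*. The following form of the Karp–Sipser phenomenon is proved in Section 6.

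THEOREM 2.1. *For every $D<e$ there is $p_0>0$ such that the second stage can be solved exactly whenever $p\le p_0$ and all expected degrees in $G-A$ are at most $D$. If $D<1$, no bound on $p$ is needed.*

## 3 Stable Plans with $\lambda>2$

In this section we show that a vertex of large expected degree always reveals a profitable purchase. Either the vertex or a typical neighbor is worth buying. We do not need to decide which, since a suitable random choice is profitable on average.

```
THIN(G, A)
while the maximum expected degree D of G − A is at least 2:
    let v be a vertex attaining it
    with probability q = 1/(2 − 2e^(−D)), add v to A
    otherwise add one neighbor u in G − A, chosen with probability p_uv/D
return A
```

Write $\bar x_v=\sum_u p_{uv}x_u/d_v$. The first lemma handles large degrees.

LEMMA 3.1. *For arbitrary edge probabilities and any $v$ with $d=d_v>0$,*
$$x_v+\bar x_v\le1+\min\Big\{\frac1{2\sqrt d},\ e^{-\min(d,1)}\Big\}.$$

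*Proof.* Let $f$ indicate that $v$ is idle. It is a decreasing function of the edges at $v$. If $u$ and $v$ are both idle, then $uv$ is inactive. Activating it would lower $\alpha$ by one and make $v$ non-idle. Therefore
$$p_{uv}(x_u+x_v-1)\le p_{uv}\Pr[u,v\text{ idle}]\le-\mathrm{Cov}(f,\mathbf 1[uv\text{ active}]).$$
Let $X$ be the degree of $v$ in $H$. Summing over $u$ gives
$$d(x_v+\bar x_v-1)\le\mathrm E[f\,(d-X)]\le\mathrm E(d-X)^+.$$
The right side equals $\mathrm E|d-X|/2\le\sqrt d/2$. For $t=\min(1,1/d)$ we also have $(1-X/d)^+\le(1-t)^X$, and $\mathrm E(1-t)^X\le e^{-td}$. ∎

For moderate degrees we must remove the excess over 1. Isolated neighbors supply what is missing.

LEMMA 3.2. *Suppose $p\le1/2$ and $v$ has the maximum expected degree $D$, where $2\le D\le M$. With $a=e^{-D}$,*
$$x_v+(1-2a)\bar x_v\le1-a+O_M(\sqrt p).$$

*Proof.* Let
$$Z=\frac1D\sum_u p_{uv}\,\mathbf 1[u\text{ is idle in }H-v].$$
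If $v$ has an active edge to a vertex that is idle in $H-v$, then $v$ is not idle. Thus $x_v\le\mathrm E\,e^{-DZ}$.

We next compute $\mathrm EZ$. The difference
$$x_u-\Pr[u\text{ idle in }H-v]=\mathrm E[\alpha(H)-\alpha(H-u)-\alpha(H-v)+\alpha(H-u-v)]$$
is symmetric in $u$ and $v$. It therefore equals $x_v-\Pr[v\text{ idle}\mid\iota_u=1]$. Put $\pi_u=\mathrm E\iota_u\ge e^{-D/(1-p)}$, and let $f$ again indicate that $v$ is idle. By (2.2),
$$D\,|\mathrm EZ-\bar x_v|=\Big|\mathrm{Cov}\Big(f,\sum_u p_{uv}\iota_u/\pi_u\Big)\Big|=O_M(\sqrt p).$$

Isolated vertices are idle, so $Z\ge\sum_u p_{uv}\iota_u/D$. This sum has mean at least $a-O_M(p)$ and variance $O_M(p)$. Hence $\mathrm E(a-Z)^+=O_M(\sqrt p)$.

Finally, consider the convex function $\psi(z)=e^{-Dz}+(1-2a)z$. We have $\psi(1)=1-a$. Since $D\ge2$ and $e^{-2a}\le1-2a+2a^2$, we also have $\psi(a)\le1-a$. So $\psi\le1-a$ on $[a,1]$. As $\psi$ is $(M+1)$-Lipschitz on $[0,1]$, we get $\mathrm E\psi(Z)\le1-a+O_M(\sqrt p)$. The lemma follows. ∎

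THEOREM 3.1. *For every $\lambda>2$ there is $p_0>0$ such that the following hold when $p\le p_0$.*

1. *Every stable plan leaves all expected degrees below 2, and its second stage can be solved exactly.*
2. *A randomized polynomial-time algorithm extends any plan $A$ to a plan $A'$ whose second stage can be solved exactly, with $\mathrm E\,\mathrm{cost}(A')\le\mathrm{cost}(A)$.*

*If $\lambda>2e/(e-1)$, both statements hold for arbitrary edge probabilities.*

*Proof.* Fix $0<\epsilon<\theta-1/2$. The vertex $w$ bought in a round of THIN has $\mathrm Ex_w=qx_v+(1-q)\bar x_v$. Since $q\ge1/2$, Lemma 3.1 bounds this by $q(1+1/(2\sqrt D))$. That is at most $1/2+\epsilon$ once $D$ exceeds some $M=M(\epsilon)$. For $D\le M$, Lemma 3.2 gives
$$\mathrm Ex_w=\frac{x_v+(1-2a)\bar x_v}{2-2a}\le\frac12+O_M(\sqrt p),$$
which is at most $1/2+\epsilon$ for small $p$.

By (2.1), every round strictly decreases the expected cost. The slack also allows $q$ to be rounded. In particular, no round can start from a stable plan. Theorem 2.1 with $D=2$ now gives both statements.

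If $\lambda>2e/(e-1)$, choose $D_0<1$ with $(1+e^{-D_0})/2<\theta$. Run THIN with $q=1/2$ and with $D_0$ in place of 2. Lemma 3.1 alone gives $\mathrm Ex_w<\theta$, and the last part of Theorem 2.1 applies. ∎

## 4 Stable Plans with $\lambda<2$

When $\lambda<2$, a vertex that is needed half of the time is not worth buying by itself. We use this to hide a cut problem in the second stage.

**4.1 Hardness of the Second Stage.** Max-Cut and vertex cover are APX-hard on cubic graphs [2]. That is, for each of them some constant relative error cannot be achieved in polynomial time unless $\mathcal P=\mathcal{NP}$.

THEOREM 4.1. *For every $1<\lambda<2$ there are $\epsilon,p_1>0$ with the following property. Fix any rational $0<p\le p_1$, and consider instances in which every edge has probability $p$ and the empty plan is stable. Their second stage cannot be solved with error $\epsilon$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*

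*Proof.* Set $p_1=(1/2-\theta)/2$, $s=\lfloor p_1/p\rfloor$ and $\beta=sp$. Then $p_1/2\le\beta\le p_1<1/4$.

Let $F$ be a cubic graph on $k$ vertices. For each vertex $i$ of $F$, create two *opposite clouds* $L_i^+$ and $L_i^-$ of $m=5ks$ vertices each, and join them completely. Divide every cloud into five parts, each consisting of $k$ groups of $s$ vertices.

Now pair up the parts. For each edge $ij$ of $F$, pair a part of $L_i^+$ with a part of $L_j^+$, and do the same for the minus clouds. Pair the two remaining parts of each cloud with each other. Within paired parts, match up the groups and join matched groups completely. Call each resulting $K_{s,s}$ a *link*. We make these choices so that exchanging all signs is an automorphism.

Every vertex lies in one link. It is *clean* if it has no active link edge, which has probability at least $1-\beta$. Let $\mu$ be the expected cover number of the active edges of a link. Counting isolated edges gives
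$$\mu\ge s^2p(1-p)^{2s-2}\ge s\beta/2.$$
For $\sigma\in\{+,-\}^k$, let $L(\sigma)=\bigcup_iL_i^{\sigma_i}$, and let $W(\sigma)$ be the sum of the cover numbers of the links inside $L(\sigma)$. Then $\alpha(H[L(\sigma)])=mk-W(\sigma)$.

As $k\to\infty$, the following hold with probability $1-o(1)$.

1. For all $\sigma$, $W(\sigma)=k\mu\,(k+\mathrm{uncut}_F(\sigma)+o(k))$.
2. Every vertex has at least $pm/4$ active edges to clean vertices of the opposite cloud.
3. Any two sets of at least $pm/4$ vertices in opposite clouds span an active edge.

For the first, apply Hoeffding's inequality to each of the $O(k)$ pairs of parts. For the second, independence of the links gives at least $m/2$ clean vertices in each cloud, and a Chernoff bound then applies to the edges between opposite clouds. The third fails with probability at most $k4^m(1-p)^{(pm/4)^2}$.

Assume these properties, and suppose an independent set meets both clouds of $i$. By the third property it has fewer than $pm/4$ vertices in one of them. Remove those vertices and add all clean vertices of the other cloud. The set stays independent, and by the second property it grows strictly. It follows that every maximum independent set lies in $L(\sigma)$ for some minimizer $\sigma$ of $W$. It also follows that from a cover of size $\tau(H)+y$ we can compute a $\sigma$ with $W(\sigma)\le\min W+y$.

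We now check stability. A clean vertex of $L_i^+$ is idle whenever all minimizers have $\sigma_i=+$. The internal links of $L_i^+$ contribute a sum of $k$ independent, identically distributed, nonconstant terms to $\min_{\sigma_i=+}W$, and nothing to $\min_{\sigma_i=-}W$. The largest atom of such a sum is $o(1)$, so the two minima tie with probability $o(1)$. By symmetry, every vertex has $x_v\ge1/2-\beta-o(1)>\theta$ for large $k$.

Finally, $\mathrm E\tau(H)\le2mk=10k^2s$. A solution with error $\epsilon$ therefore yields a cut of $F$ that is within
$$\frac{10\epsilon k^2s}{k\mu}+o(k)\le\frac{40\epsilon k}{p_1}+o(k)$$
of the maximum. The maximum is at least $3k/4$. Taking $\epsilon$ to be a small constant times $p_1$ completes the reduction. ∎

**4.2 The Cost of a Tractable Second Stage.** Let $\lambda\le2$ and let $p$ be small. Applying Theorem 3.1 with the price $2+\epsilon$ shows that THIN multiplies the expected cost of a plan by at most $(2+\epsilon)/\lambda$. The blow-up construction of [17] shows that $2/\lambda$ is the right factor.

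Replace each vertex of a graph $F$ by a cloud of $m$ vertices, and each edge by $K_{m,m}$ with edge probability $p$. Then $\tau(H)\le m\tau(F)$. Call an edge of $F$ *bad* if its two clouds contain sets of at least $\eta m$ vertices each that span no active edge. This has probability at most $4^me^{-p\eta^2m^2}$.

Given a cover $C$ of $H$, take every vertex of $F$ whose cloud has more than $(1-\eta)m$ vertices in $C$. Only bad edges remain uncovered, so we obtain a cover of $F$ of size at most
$$\frac{|C|}{(1-\eta)m}+\#\{\text{bad edges}\}.\tag{4.1}$$

For polynomially large $m$ there are no bad edges, with high probability. A polynomial-time strategy for both stages with expected cost at most $(2/\lambda-\epsilon)\,\mathrm{cost}(\emptyset)$ buys at most $(2-\epsilon\lambda)m\tau(F)$ vertices in expectation. By (4.1) and repetition, it would give a randomized approximation for vertex cover with ratio below 2.

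## 5 Optimal Plans

The hard instances above have two phases, and no single purchase affects which phase occurs. A planner who may buy many vertices at once can choose the phase. In this section we turn that observation into a degree bound.

The value $d^*$ has a simple explanation. If the neighbors of $v$ were idle independently, each with probability at least $\theta$, we would have $\theta\le x_v\le e^{-\theta d_v}$, or $d_v\le d^*$. The neighbors are not independent, and the work lies in recovering this inequality on average.

Throughout Sections 5.1 and 5.2, $G$ is the graph left by a closed plan. Thus
$$\mathrm E[\alpha(H)-\alpha(H-B)]\ge\theta|B|\quad\text{for all }B\subseteq V.\tag{5.1}$$
We measure errors against $N=\sum_v\min(1,d_v)$, and assume $N>0$.

**5.1 Two Basic Lemmas.**

LEMMA 5.1. $N\le30\,\theta^{-2}\,\mathrm E\tau(H)$.

*Proof.* Take a maximum cut $(X,Y)$ for the weights $p_{uv}$, with $X$ contributing at least $N/2$ to $N$. Every vertex has at least half of its expected degree across the cut. Let each $u\in X$ point to its first $H$-neighbor in $Y$, if it has one. The pointers are independent, and $u$ has one with probability at least $1-e^{-d_u/2}\ge\min(1,d_u)/3$.

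Let $L_v$ count the pointers to $v$, and let $m_v=\mathrm EL_v$. Then $\mathrm{Var}\,L_v\le m_v$ and $\sum_vm_v\ge N/6$. The pointers form disjoint stars. A minimum cover meets the star of $v$ whenever $L_v\ge1$, and contains all $L_v$ leaves when $v$ is idle. Its expected intersection with this star is therefore at least
$$\max\{1-e^{-m_v},\ \theta m_v-\sqrt{m_v}\}\ge\theta^2m_v/5.$$
Here we use the first term when $m_v\le4/\theta^2$, and the second otherwise. Sum over $v$. ∎

For a graph $J$ with vertex weights in $[0,1]$, let $\phi(J)$ be the maximum weight of an independent set. For a vertex $v$ and a set $B$ not containing it, define
$$g_v(B)=\big(1-\phi(J-v)+\phi(J-v-B)\big)^+.$$
This is the gain from inserting $v$ into $J-v$ with weight 1 and neighborhood $B$. It lies in $[0,1]$ and decreases as $B$ grows.

LEMMA 5.2. *Let $B$ be the neighborhood of $v$, and let $u\notin B\cup\{v\}$ have weight 1. Replace the weights of $u$ and $v$ by independent uniform values in $[0,1]$. The probability that some maximum-weight independent set then contains both is at most $g_v(B)-g_v(B\cup\{u\})$, computed with the original weights.*

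*Proof.* With the original weights, let $y$ and $z$ be the amounts by which $\phi(J-v)$ drops on deleting $B$ and $B\cup\{u\}$ respectively. Let $w_u,w_v$ be the new weights. An independent set containing both vertices has weight at most
$$\phi(J-v)-y-(1-w_u)+w_v.$$
There is a set avoiding $v$ of weight at least $\phi(J-v)-(1-w_u)$. There is also a set avoiding $u$ of weight $\phi(J-v)-z+w_v$. So optimality requires $w_v\ge y$ and $1-w_u\le z-y$. This has probability
$$(1-y)^+\min(1,z-y)\le(1-y)^+-(1-z)^+.\qquad∎$$

**5.2 Few Vertices Have Large Degree.** A *$d$-family* is a set $T\subseteq V$, together with sets $\Gamma_v\subseteq V\setminus T$ for $v\in T$, such that
$$\sum_{u\in\Gamma_v}p_{uv}\ge d\quad(v\in T),\qquad\sum_{v:\,u\in\Gamma_v}p_{uv}\le2\quad(u\in V).$$
We call the first sum the *mass* of $\Gamma_v$, and use the same word for its subsets. The second sum is the *load* of $u$.

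LEMMA 5.3. *For every $d>d^*$ and $c>0$, if $p$ is sufficiently small in terms of $\lambda,d,c$, then every $d$-family has $|T|<cN$.*

*Proof.* Suppose $|T|\ge cN$. Since $e^{-\theta d^*}=\theta$, we can fix $h\le1/4$, an integer $k$, and $0<\theta'<\theta$ such that
$$kh<d\qquad\text{and}\qquad e^{-\theta'kh(1-2h)}<\theta'.\tag{5.2}$$
For small $p$, each $\Gamma_v$ contains $k$ disjoint *blocks*, each of mass between $h$ and $2h$. We will add these blocks to the neighborhood of $v$ one at a time and track the decay of $g_v$.

We choose a small $\delta>0$ next, and $p$ last. Constants in $O(\cdot)$ do not depend on $\delta$, $p$ or $G$. Let $U=\{u:d_u>1-\theta\}$. Then $|U|\le\lambda N$, and $T\subseteq U$ because $d^*>1-\theta$.

*Step 1: a perturbed planning problem.* For $u\in U$, draw independent uniform $\xi_u\in[0,1]$. Given $b\in[0,1/2]^U$, assign the weight
$$w_u=\min\{1,(\xi_u-b_u)^+/\delta\}.$$
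Thus $u$ has weight 0 with probability $b_u$. With probability $\delta$ it is *soft*, meaning that its weight is uniform in $(0,1)$. Otherwise it has weight 1. Vertices outside $U$ have weight 1.

Independently, each $v\in T$ becomes a *$j$-probe* with probability $\delta$ for each $j=0,\dots,k-1$, these events being disjoint. A $j$-probe receives a fresh uniform weight, and keeps only its active edges into its first $j$ blocks.

Let $J$ be the resulting weighted graph, and write $\phi(b)=\phi(J)$. Fix $b$ to maximize
$$\mathrm E\phi(b)+\theta'\sum_ub_u.\tag{5.3}$$
Let $I$ be a maximum-weight independent set of $J$ containing no vertex of weight 0, chosen by a fixed rule.

The expected number of soft vertices and probes is $O(\delta N)$. Hence $\mathrm E\phi(0)\ge\mathrm E\alpha(H)-O(\delta N)$. Applying (5.1) to the set $\{u:\xi_u\le b_u\}$, which is independent of $H$, gives
$$\mathrm E\phi(b)\le\mathrm E\alpha(H)-\theta\sum_ub_u+O(\delta N).$$
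Comparing $b$ with $0$ in (5.3) now yields
$$\sum_ub_u=O(\delta N).\tag{5.4}$$
Call $u\in U$ *free* if $b_u\le1/4$. All but $O(\delta N)$ vertices of $U$ are free.

*Step 2: the two ends.* For $v\in T$, let $B_{v,j}$ be the set of $H$-neighbors of $v$ in its first $j$ blocks. Put
$$M_j=\sum_{v\in T}\mathrm E\,g_v(B_{v,j}).$$
Then $M_0=|T|$. Note that $J-v$ is independent of the weight of $v$, its probe status, and its edges in $H$.

If $v\in T$ is free, we may raise $b_v$ by a small $t$. This moves probability $t$ from weight 1 to weight 0, and matters only when $v$ is not a probe. In that case its neighborhood in $J$ contains $B_{v,k}$, because no vertex of $\Gamma_v$ is a probe. So $\mathrm E\phi$ falls by at most $t\,\mathrm Eg_v(B_{v,k})$. Maximality in (5.3) forces $\mathrm Eg_v(B_{v,k})\ge\theta'$, and therefore
$$M_k\ge\theta'|T|-O(\delta N).\tag{5.5}$$

*Step 3: adding one block.* Fix $j<k$, and write $v\to u$ if $u$ is in block $j+1$ of $v$. For such vertices define
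$$\sigma_v=\frac{\mathbf 1[v\text{ is a }j\text{-probe},\ v\in I]}{\delta},\qquad s_u=\begin{cases}\mathbf 1[u\text{ is soft},\ u\in I]/\delta&u\in U,\\ \iota_u&u\notin U.\end{cases}$$
Given $H$ and $J-v$, the expectation of $\sigma_v$ is $g_v(B_{v,j})$.

For $v\to u$, let $\Delta_{vu}=g_v(B_{v,j})-g_v(B_{v,j}\cup\{u\})$. If $u\notin U$ is isolated, then $g_v(B_{v,j}\cup\{u\})=0$. So for $u\notin U$ we have $\mathrm E\Delta_{vu}\ge\mathrm E[\sigma_vs_u]$.

If $u\in U$, then $\mathrm E[\sigma_vs_u]$ is the probability that $u,v\in I$, given that $v$ is a $j$-probe and $u$ is soft. By Lemma 5.2 it is at most $\mathrm E[\Delta_{vu}\mid w_u=1]$. So for $u\in U$ we have $\mathrm E\Delta_{vu}\ge\mathrm E[\sigma_vs_u]-b_u-\delta$.

With probability at least $(1-2h)p_{uv}$, the vertex $u$ is the only $H$-neighbor of $v$ in block $j+1$. This event is independent of $\Delta_{vu}$. Summing over $v\to u$, and using (5.4) and the load bound, we obtain
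$$M_j-M_{j+1}\ge(1-2h)\,\mathrm E\sum_ua_us_u-O(\delta N),\qquad\text{where }a_u=\sum_{v\to u}p_{uv}\sigma_v.\tag{5.6}$$
Here $0\le a_u\le2/\delta$, $\mathrm Ea_u\le2$, and $\mathrm E\sum_ua_u\ge hM_j$.

*Step 4: decorrelation.* We claim that for sufficiently small $p$,
$$\mathrm E\sum_ua_u(s_u-\theta')\ge-O(\delta N).\tag{5.7}$$

For $u\notin U$ we have $\mathrm E\iota_u\ge1-d_u\ge\theta$. Grouping these terms by $v$ and applying (2.2) shows that they contribute at least $-O(\sqrt p\,N/\delta)$. The non-free vertices of $U$ contribute at least $-O(\delta N)$, since $\mathrm Ea_u\le2$. It remains to treat the set $U'$ of free vertices outside $T$.

First consider a fixed vector $y\in[0,2/\delta]^{U'}$, extended by zeros, and let
$$Z_y=\phi(b)-\phi(b+\delta^4y).$$
The point $b+\delta^4y$ is feasible in (5.3), so $\mathrm EZ_y\ge\theta'\delta^4\sum_uy_u$.

On the other hand, $Z_y$ is at most the weight lost by $I$. Vertex $u$ loses at most $\delta^3y_u\le2\delta^2$. A non-soft vertex loses nothing unless $\xi_u-b_u\in[\delta,\delta+2\delta^3]$. Let $Q$ count the vertices of $U$ in that range, so that $\mathrm EQ\le2\delta^3|U|$. Then $Z_y\le\delta^4\sum_uy_us_u+2\delta^2Q$. Consequently, for all $y$ simultaneously,
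$$\sum_{u\in U'}y_u(s_u-\theta')\ge-\frac{\mathrm EZ_y-Z_y}{\delta^4}-\frac{2Q}{\delta^2}.\tag{5.8}$$
The last term has expectation $O(\delta N)$.

Next we bound the fluctuations of $Z_y$. Expose the vertices in order, each with its own random variables and its active edges to earlier vertices. Changing the data of one vertex changes $\phi$ by at most 1, and hence $Z_y$ by at most 2. A vertex $u\notin U$ has empty data with probability at least $1-d_u$. So the martingale differences are bounded by 2, and their conditional variances sum to at most $4|U|+4N$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get
$$\mathrm E\,e^{t(\mathrm EZ_y-Z_y)}\le e^{O(t^2N)}\qquad(0<t\le1/2).$$
By Jensen's inequality, any fixed finite family $\mathcal Y$ therefore satisfies
$$\mathrm E\max_{y\in\mathcal Y}(\mathrm EZ_y-Z_y)\le\frac{\ln|\mathcal Y|}t+O(tN).\tag{5.9}$$

Finally, we approximate the random vector $a$ by a member of a small family. Sample $T'\subseteq T$ at rate $\sqrt p$, independently of everything else. For $u\in U'$ set
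$$\hat a_u=\min\Big\{\frac2\delta,\ \frac1{\sqrt p}\sum_{v\in T',\,v\to u}p_{uv}\sigma_v\Big\}.$$
Over the choice of $T'$, the untruncated expression has mean $a_u$ and variance at most $2\sqrt p/\delta^2$. Since $|s_u-\theta'|\le1/\delta$, replacing $a$ by $\hat a$ changes the expected sum over $U'$ by $O(p^{1/4}N/\delta^2)$.

Given $T'$, the vector $\hat a$ belongs to a fixed family of at most $2^{|T'|}$ vectors. Also $\mathrm E|T'|=O(\sqrt p\,N)$. Applying (5.8), and (5.9) with $t=p^{1/4}$, gives
$$\mathrm E\sum_{u\in U'}\hat a_u(s_u-\theta')\ge-O(p^{1/4}N/\delta^4)-O(\delta N).$$
This proves (5.7) for $p\le\delta^{20}$.

*Step 5: conclusion.* By (5.6) and (5.7),
$$M_{j+1}\le\big(1-\theta'h(1-2h)\big)M_j+O(\delta N).$$
Iterating from $M_0=|T|$ and comparing with (5.5), we get
$$\big(\theta'-e^{-\theta'kh(1-2h)}\big)|T|\le O(\delta N).$$
For small $\delta$, this contradicts (5.2) and $|T|\ge cN$. ∎

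**5.3 The Degree Bound.** To apply the lemma we build a family greedily, in the manner of the maximal $k$-matching of [10].

THEOREM 5.1. *For every $\lambda>1$ and $\epsilon>0$ there is $p_0>0$ such that the following holds when $p\le p_0$. For every closed plan $A$, and in particular every optimal plan, there is a set $S$ with $|S|\le\epsilon\,\mathrm E\tau(H-A)$ such that all expected degrees in $G-A-S$ are at most $d^*+\epsilon$.*

*Proof.* Delete $A$ and put $d=d^*+\epsilon$. Start with $T_0=\emptyset$, and call a vertex *tight* once its load reaches 1. While some $v\notin T_0$ has mass at least $d$ into non-tight vertices, add $v$ to $T_0$ and give it a set $\Gamma_v$ of non-tight vertices with mass in $[d,d+1]$. Loads never exceed 2.

Let $S$ consist of $T_0$ and the tight vertices. Then $|S|\le(d+2)|T_0|$, and all expected degrees in $G-S$ are below $d$.

The sets $\Gamma_v$ may meet $T_0$. To fix this, sample $T_1\subseteq T_0$ at rate $\kappa=\epsilon/(4d+4)$. Let $T$ consist of those $v\in T_1$ for which $\Gamma_v\cap T_1$ has mass at most $\epsilon/2$. By Markov's inequality, $\mathrm E|T|\ge\kappa|T_0|/2$.

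With the sets $\Gamma_v\setminus T_1$, the set $T$ is a $(d^*+\epsilon/2)$-family. Lemma 5.3 gives $|S|\le2(d+2)cN/\kappa$ for any fixed $c>0$, once $p$ is small. Now apply Lemma 5.1 and choose $c$ small enough. ∎

COROLLARY 5.1. *For every $\lambda>e/(e-1)$ and $\epsilon>0$, if $p$ is sufficiently small, the second stage of every closed plan can be solved with error $\epsilon$.*

*Proof.* Here $\theta>1/e$, so we can fix $d^*<D_1<D_2<e$. Theorem 5.1 gives a set $S$ whose deletion leaves expected degrees at most $D_1$, with $|S|/\mathrm E\tau(H-A)$ as small as we like.

The algorithm does not know $S$. While some $v$ has expected degree above $D_2$, it deletes $v$ and one remaining neighbor $u$, chosen with probability proportional to $p_{uv}$. Each round deletes a vertex of $S$ with probability at least $1-D_1/D_2$. So the expected number of deleted vertices is $O(|S|)$.

Repeat this $O(\log(2/\zeta))$ times and keep the smallest deleted set. It has size $O(|S|)$ with probability at least $1-\zeta/2$. Put it in the cover, and solve the rest by Theorem 2.1. ∎

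**5.4 Limits of Optimal Planning.**

THEOREM 5.2.

1. *Suppose either that $\lambda\ge e/(e-1)$ and $0<c<d^*$, or that $1<\lambda<e/(e-1)$ and $c>e$ is sufficiently close to $e$. Then for large $n$, the empty plan is the unique optimum on $K_n$ with edge probability $c/n$.*
2. *There is $\lambda_0>1$ such that for $1<\lambda\le\lambda_0$, Theorem 4.1 holds with "optimal" in place of "stable."*

*Proof.* For the first part, by (2.1) it suffices to show that $x_v>\theta$ in $G(m,c/n)$ for every $m\le n$.

Suppose $v$ is the root of an induced subtree of $H$ in which each even-level vertex has all of its $H$-neighbors in the subtree, and each odd-level vertex has exactly one child. The subtree minus $v$ has a perfect matching. An independent set avoiding $v$ can therefore be enlarged by replacing its part in the subtree with the even levels. So $v$ is idle.

In a branching process with Poisson$(t)$ offspring, such a subtree with at most $R$ even levels exists with probability $a_R(t)$, where
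$$a_0=0,\qquad a_{R+1}=\exp(-te^{-ta_R}).$$
Local approximation gives $x_v\ge a_R(cm/n)-o(1)$, uniformly in $m$.

The map $y\mapsto e^{-ty^2/2}$ has derivative at most $\sqrt{t/e}$ in absolute value on $[0,1]$, and for $t>0$ equality holds at one point at most. For $t\le e$, its second iterate thus has a unique fixed point. Hence $a_R(t)$ increases to the solution $x(t)$ of $x=e^{-tx}$. By Dini's theorem the convergence is uniform on $[0,e]$.

Now $x(t)>\theta$ exactly when $t<d^*$. If $c<d^*\le e$, some $a_R$ exceeds $\theta$ on $[0,c]$. If $d^*>e$, some $a_R$ exceeds $\theta$ on $[0,e]$, and by continuity on a slightly longer interval. This proves the first part.

For the second part, let $p\le1/2$ and apply the blow-up of Section 4.2 to a cubic graph $F$, with $m=\lceil c/p\rceil$. For a large constant $c=c(\eta)$, each edge is bad with probability at most $\eta$. Since $F$ has at most $3\tau(F)$ edges, (4.1) turns a solution with error $\epsilon$ into a $(1+O(\epsilon+\eta))$-approximate cover of $F$, with constant probability. For small constants $\epsilon$ and $\eta$, this is impossible unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

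Every vertex of the blow-up is isolated with probability at least $e^{-6(c+1)}$. Moreover, $\alpha(H)-\alpha(H-B)$ is at least the number of isolated vertices in $B$. By (2.1), the empty plan is optimal whenever $\theta\le e^{-6(c+1)}$. ∎

## 6 Analysis of Leaf Removal

In this section we prove Theorem 2.1. The local analysis is that of Karp and Sipser [11], with a change of variables of the kind used in correlation decay [19]. The passage to a global statement follows Beck's shattering method [4].

It suffices to show that, with probability $1-\zeta$, the longest path in the core has $O(\log(n/\zeta))$ vertices. A depth-first forest then has logarithmic depth. Dynamic programming over the choices made at the ancestors of each vertex finds a minimum cover in polynomial time.

If $D<1$, the expected number of $L$-vertex paths in $H$ is at most $nD^{L-1}$, and we are done. So assume $1\le D<e$.

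Define an ordered edge $(u,v)$ to be *$(j+1)$-pendant* if every neighbor $w\ne v$ of $u$ has a neighbor $y\ne u$ such that $(y,w)$ is $j$-pendant. No edge is 0-pendant.

LEMMA 6.1. *If $(u,v)$ is $j$-pendant, then leaf removal deletes $v$, either as a selected vertex or as a leaf attached to $u$.*

*Proof.* We use induction on $j$. Suppose $u$ is deleted together with some $w\ne v$ while $v$ is present. Then $w$ must be the leaf, contrary to the induction hypothesis for $(y,w)$. So $u$ is present as long as $v$ is, and if $v$ is deleted as a leaf, its neighbor is $u$. If $v$ were never deleted, then by induction $u$ would lose all its other neighbors and remain as a leaf, which is impossible. ∎

For a constant $R$ chosen below, call $v$ *live* if no edge $(u,v)$ is $R$-pendant. Every vertex of the core is live. Put $r=2R$. Whether $v$ is live depends only on the edges incident to vertices within distance $r-1$ of it. A *thread* is a path $v_1,\dots,v_\ell$ in which $v_i$ is live for all $i>r$. Let $Y(P)$ be the number of vertices within distance $r+1$ of $P$.

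We need one estimate on neighborhoods. In a breadth-first search, a generation of size $s$ is followed by one whose size has moment generating function at most $\exp(Ds(e^t-1))$ for $t\ge0$. Iterating this gives $K=K(D,r)\ge1$ such that for every fixed vertex set $X$,
$$\mathrm E\,e^{Y(X)}\le K^{|X|}.\tag{6.1}$$
The bound also holds conditionally on any edges inside $X$ being active.

LEMMA 6.2. *There are $R$, $\ell>r$ and $\eta,p_0>0$, depending only on $D$, such that for $p\le p_0$ and every vertex $z$,*
$$\mathrm E\sum_{\text{threads }P\text{ from }z}e^{\eta Y(P)}\le\eta/4.$$

*Proof.* For $f\in[0,1]^V$, define $(\Phi f)(v)=\exp(-\sum_up_{uv}f(u))$. Let $a_0=0$, $b_j=\Phi a_j$ and $a_{j+1}=\Phi b_j$.

Put $s=\sum_up_{uv}f(u)$. In the coordinates $\sqrt f$, the absolute sum of row $v$ of the Jacobian of $\Phi$ is
$$e^{-s/2}\sum_up_{uv}\sqrt{f(u)}\le\sqrt{Dse^{-s}}\le\sqrt{D/e}.$$
So $\Phi$ is a contraction in the maximum norm in these coordinates. Its values are at least $e^{-D}$, so $b_R/a_{R+1}\to1$ uniformly over vertices and graphs. Fix $\rho$ with $\sqrt{D/e}<\rho<1$. Since $a\ln(1/a)\le1/e$, we can choose $R=R(D)$ such that for all $v$,
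$$\sum_up_{uv}\sqrt{b_R(u)b_R(v)}\le\sqrt{D\,b_R(v)\ln(1/a_{R+1}(v))}\le\rho.\tag{6.2}$$

Condition on a fixed path being active, and explore outward from its vertices to depth $r$, ignoring the edges of the path. Couple the exploration with independent branching processes in which type $v$ has Poisson$(p_{uv})$ children of type $u$. Each explored vertex breaks the coupling with probability $O(p)$ times the number of vertices already seen. That number has bounded second moment, so the coupling fails with probability $O_\ell(p)$.

In the branching process, a root $v$ has no child $u$ with $(u,v)$ $R$-pendant with probability $b_R(v)$. Summing over paths and using (6.2), the expected number of threads from $z$ is at most $e^{Dr}\rho^{\ell-1}+O_\ell(p)$. This is at most $2e^{Dr}\rho^{\ell-1}$ when $p$ is small in terms of $\ell$.

The expected number of all $\ell$-vertex paths from $z$ is at most $D^{\ell-1}$. By Hölder's inequality and (6.1), the expectation in the lemma is at most
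$$\big(2e^{Dr}\rho^{\ell-1}\big)^{1-\eta}(DK)^{\ell\eta}.$$
Choose $\eta\in(0,1)$ with $\rho^{1-\eta}(DK)^\eta<1$, then $\ell$ large, and then $p_0$ small. ∎

Note that the lemma applies equally to every induced subgraph of $G$.

*Proof of Theorem 2.1.* For a vertex $z$, start with $X=\emptyset$ and a list containing only $z$. Process the list in order. If the current vertex lies outside $X$ and starts a thread in $H-X$, choose one such thread $P$. Add to $X$ the vertices within distance $r$ of $P$, and append to the list, in a fixed order, those at distance $r+1$. Both distances are measured in $H-X$ before the update.

The final set $X(z)$ is either empty or connected and contains $z$. Every neighbor of it has been on the list.

We first bound its size. Suppose the threads $P_1,\dots,P_k$ start at list positions $j_1<\dots<j_k$. Let $Y_i$ be the value of $Y(P_i)$ in the graph current at that step. Both $|X(z)|$ and $j_k$ are at most $\sum_iY_i$.

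Fix the positions. Call a sequence of paths *valid* if each is a thread in the current graph starting at its prescribed position, with no condition on the skipped positions. The validity of the first $i$ paths, the values $Y_1,\dots,Y_i$, and the resulting list and set $X$ are all determined by the edges incident to that set. Given these, $H-X$ is a fresh random subgraph of $G-X$. Lemma 6.2 therefore gives
$$\mathrm E\sum_{\text{valid sequences}}e^{\eta\sum_iY_i}\le(\eta/4)^k.$$
The sum of $e^{-\eta j_k/2}$ over all increasing sequences of $k$ positions is at most $(2/\eta)^k$. Hence for $s\ge1$,
$$\Pr[|X(z)|\ge s]\le e^{-\eta s/2}\sum_{k\ge1}(2/\eta)^k(\eta/4)^k=e^{-\eta s/2}.$$

Let $X^+(z)$ be the set of vertices within distance $r$ of $X(z)$. The expected number of $i$-vertex subtrees of $H$ containing $z$ is at most $(4D)^i$. By (6.1), the probability that some such tree with $i\le s$ has $Y\ge s'$ is at most $e^{-s'}\sum_{i\le s}(4DK)^i$. A union bound now shows that, with probability $1-\zeta$, we have $|X^+(z)|=O(\log(n/\zeta))$ for every $z$.

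Finally, let $C$ be a component of the core and take $z\in C$. We claim that $C-X^+(z)$ has no path on $2\ell$ vertices. Otherwise, let $C'$ be a component of $C-X^+(z)$ containing such a path. Every vertex of $C'$ starts an $\ell$-vertex path in $C'$.

If $X(z)$ is empty, this gives a thread from $z$, a contradiction. If not, then $C'$ contains a vertex $y$ at distance exactly $r+1$ from $X(z)$. Take a shortest path from $X(z)$ to $y$, drop its first vertex, and continue inside $C'$ until the path has $\ell$ vertices. After its first $r$ vertices, all vertices of this path are live in $H$ and farther than $r$ from $X(z)$. It is therefore a thread in $H-X'$ for every $X'\subseteq X(z)$. Its first vertex was on the list, and would have been added to $X$ when processed. This is again a contradiction.

Every path in $C$ thus has at most $2\ell(|X^+(z)|+1)=O(\log(n/\zeta))$ vertices. ∎

## 7 Conclusions and Open Problems

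We have shown that for vertex cover with rare independent edges, the price of waiting controls the complexity of the problem that is left for later. Above $\lambda=2$, the Threshold Property alone makes the second stage exactly solvable, and below 2 it can fail to give even an approximation scheme. Optimal planning continues to give near-exact solvability for all $\lambda>e/(e-1)$.

Several questions remain. The computational threshold for optimal plans lies in $(1,e/(e-1)]$. Theorem 5.2 shows that pushing Corollary 5.1 below $e/(e-1)$ would give an approximation scheme for $G(n,c/n)$ with some $c>e$, but it does not rule this out. We also do not know whether the exceptional set in Theorem 5.1 is necessary. Removing it would make the second stage exactly solvable for all $\lambda>e/(e-1)$.

For unrestricted edge probabilities, our results place the threshold for stable plans between 2 and $2e/(e-1)$. It would be interesting to close this gap, and to learn whether planning has a similar effect in weighted vertex cover and in Steiner tree predesign.
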